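# Convexity of probabilistic storage level constraints without quasiconcavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint two-sided storage level constraints are known to be convex if the inflow has a quasiconcave distribution. We prove convexity for a class of multimodal, correlated inflows. These are linear processes, including causal invertible ARMA and long memory models, whose i.i.d. innovations have a strongly log-concave density up to a smooth bounded perturbation. If the density is positive on the whole line, as for every finite normal mixture, the feasible set is convex above a probability level which depends neither on the horizon nor on the storage limits. For the whole class, it is convex at any prescribed level if extraction is bounded and the initial filling level is far enough from the limits, again uniformly in the horizon. For general linear systems, no dimension-free level exists. We give applications to the stability of solutions and to a model in continuous time.

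## 1 Introduction

A reservoir with initial filling level $m_0$ receives random inflows $\xi=(\xi_1,\dots,\xi_m)$ during $m$ periods. The extracted amounts $x\in\mathbb R^m$ are fixed in advance, and the level should stay between limits $m_*,m^*$, whose components may be infinite. With $L$ the lower triangular matrix of ones and $\mathbf 1=(1,\dots,1)$, this leads to
$$\min\{g(x)\mid x\in X,\ \Phi(x)\ge p\},\qquad \Phi(x):=P(m_*\le m_0\mathbf 1+L\xi-Lx\le m^*).\tag{1}$$
We write $M(p):=\{x\mid \Phi(x)\ge p\}$.

Henrion [6] studied the structure and stability of (1). He obtained convexity of $M(p)$ for quasiconcave inflow distributions, following the theory of Prékopa and Borell [12]. His stability results need $r$-concavity. For other distributions he obtained connectedness, provided that the limits are one-sided and $X=\mathbb R^m$. This leaves open what happens in a reservoir with two limits when, for instance, each period is either dry or wet and the inflow is bimodal.

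We answer this question for inflows
$$\xi_t=d_t+\sum_{j=0}^{t-1}\gamma_j\zeta_{t-j},\qquad\gamma_0=1,$$
where $d_t$ is an arbitrary trend and the $\zeta_i$ are i.i.d. and centred, with density $f$. Our assumptions are:

**(H1)** For some $\kappa>0$, one has $f=e^{-V_0-\psi}$, where $V_0(s)-\kappa s^2/2$ is convex with values in $(-\infty,\infty]$, and $\psi\in C^2(\mathbb R)$ satisfies $|\psi|,|\psi'|,|\psi''|\le1/\kappa$.

**(H2)** For some $\Lambda\ge1$, one has $\gamma_0+\dots+\gamma_n\ge\Lambda^{-1}(|\gamma_0|+\dots+|\gamma_{2n}|)$ for all $n\ge\Lambda/2$.

The perturbation $\psi$ need not be small. Thus (H1) covers every positive $C^2$ density on a compact interval. It covers all finite normal mixtures, for which $(-\log f)''$ has a positive limit at $\pm\infty$, and their truncations to intervals. It excludes exponential and heavier tails. Condition (H2) holds if $\sum|\gamma_j|<\infty$ and $\sum\gamma_j>0$, hence for independent inflows and causal invertible ARMA filters. It also holds for long memory filters with $\gamma_j\sim cj^{\delta-1}$, $c,\delta>0$.

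Convexity at high probability levels was established by Henrion and Strugarek [8] for random vectors with independent components. Later results concern copulae with concavity properties, elliptical laws and generalized hyperbolic laws [9, 13, 15]. They do not provide convexity for the partial sums considered here, and the required level can deteriorate with the dimension (see [9], Section 1.3). For a normal mixture with smallest weight $w$, one may condition on the mixture components and use Ehrhard's inequality [4]. This gives convexity of $M(p)$ only for $p\ge1-w^m/2$. The central limit theorem does not settle the matter either, because approximation of $\Phi$ gives no exact convexity. Our main result (Theorem 1) is exact and uniform in $m$. We do not evaluate its constants, which would be very conservative.

The proof uses three known ideas: the $L^2$ approach to Prékopa's theorem [1, 3], the convexification of potentials by summation over blocks [5, 11], and the transport proofs of functional and trace inequalities [2, 10]. The new step is a trace inequality for storage polyhedra under measures which are not log-concave (Proposition 2).

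## 2 The discretized problem

**Theorem 1.** *Assume (H1) and (H2).*

1. *If $f>0$ on $\mathbb R$, there is $p^*<1$, depending only on $f$ and $\Lambda$, such that $M(p)$ is convex and $\log\Phi$ is concave on $M(p)$ for all $p\ge p^*$, all horizons $m$, all trends and all $m_0,m_*,m^*$.*
2. *For all $p\in(0,1)$ and $B>0$ there are $T,R$, depending only on $f$, $(\gamma_j)$, $p$ and $B$, with the following property. If $X$ is convex and*
$$|x_t-d_t|\le B\quad\forall x\in X,\qquad m_{*,t}+R\le m_0\le m^*_t-R$$
*hold for $t\le\min\{T,m\}$, then $X\cap M(p)$ is convex and $\log\Phi$ is concave on this set.*

We derive this from a statement about more general linear systems. For $a\in\mathbb R^m$, put $\|a\|_v:=\sum_{i=1}^m|a_i-a_{i+1}|$ with $a_{m+1}:=0$. Note that $|a_i|\le\|a\|_v$.

**Definition 1.** A vector $a\in\mathbb R^m$ is a *storage row of age* $t\in\{1,\dots,m\}$ if $\|a\|_v=1$ and $a_i=0$ for $i>t$, and if, in case $t>\Lambda$, either $a_i\ge1/\Lambda$ for all $i\le t/2$ or $a_i\le-1/\Lambda$ for all $i\le t/2$.

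Consider finitely many storage rows $a^j$ of ages $t_j$, and put
$$K(b):=\{z\in\mathbb R^m\mid\langle a^j,z\rangle\le b_j\ \ \forall j\},\qquad F(b):=P(\zeta\in K(b)).$$
The function $F$ is Lipschitz continuous, since each $\langle a^j,\zeta\rangle$ has a bounded density. Let $\pi_b(G):=E[G(\zeta)\mid\zeta\in K(b)]$ and $b^s:=(1-s)b^0+sb^1$.

**Theorem 2.** *Assume (H1) and let $q\in(0,1)$. There are $T,\rho,c>0$, depending only on $f,\Lambda,q$, such that*
$$\mathcal B:=\{b\mid F(b)\ge q,\ \ b_j\ge\rho\text{ whenever }t_j\le T\}$$
*is convex and $\log F$ is concave on $\mathcal B$. Moreover,*
$$2\log F(b^{1/2})-\log F(b^0)-\log F(b^1)\ge c\,\big(\pi_{b^{3/4}}(G)-\pi_{b^{1/4}}(G)\big)^2\tag{2}$$
*for all $b^0,b^1\in\mathcal B$ and all bounded smooth $G$ with $|\nabla G|\le1$.*

The proof is given in Section 3.

**Corollary 1.** *If (H1) holds and $f>0$ on $\mathbb R$, there is $p^*<1$, depending only on $f,\Lambda$, such that for $p\ge p^*$ the conclusions of Theorem 2 hold for the set $\{b\mid F(b)\ge p\}$.*

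*Proof.* Take $T,\rho$ for $q=1/2$, with $T$ an integer. The function $a\mapsto P(\langle a,\zeta\rangle>\rho)$ is positive and continuous on $\{a\in\mathbb R^T\mid\|a\|_v=1\}$. Let $\varepsilon>0$ be its minimum and $p^*:=1-\varepsilon/2$. Then $F(b)\ge p^*$ implies $b\in\mathcal B$. So $\{F\ge p\}$ is an upper level set of a concave function on $\mathcal B$. ∎

*Proof.* (Theorem 1) The coefficient of $\zeta_i$ in $(L\xi)_t$ is $\gamma_0+\dots+\gamma_{t-i}$ for $i\le t$. This coefficient vector has norm $\|\cdot\|_v=\sum_{j<t}|\gamma_j|$. By (H2), it becomes a storage row of age $t$ after normalization, and so does its negative. Hence $\Phi(x)=F(b(x))$, where the affine mapping $b(x)$ lists the normalized signed distances from the expected filling levels to the finite limits.

Corollary 1 now yields 1. For 2., apply Theorem 2 with $q=p$ and put $R:=BT+\rho\sum_{j<T}|\gamma_j|$. Then $X\cap M(p)=\{x\in X\mid b(x)\in\mathcal B\}$. ∎

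Neither the positivity in 1. nor the distance from the limits in 2. can simply be omitted. Take $m=1$, $f(s)=3(1+s^2)/8$ on $[-1,1]$ and $m^*-m_*=2-\delta$. Among the intervals of this length, exactly $[-1,1-\delta]$ and $[-1+\delta,1]$ have maximal probability. So $M(p)$ consists of two points, at a level $p$ which tends to one as $\delta\downarrow0$.

The storage structure is essential too.

**Proposition 1.** *Let the $\zeta_i$ have law $\frac12N(-1,\sigma^2)+\frac12N(1,\sigma^2)$ with $\sigma=1/50$. For every $p_0<1$ there are a dimension $m$, a matrix $A$ and $p\in(p_0,1)$ such that $\{b\mid P(A\zeta\le b)\ge p\}$ is not convex.*

*Proof.* For $z\in\mathbb R^n$, let $\bar z$ be the mean of the components and $\|z\|:=|z|/\sqrt n$. Define
$$K:=\{z\mid\|z-\bar z\mathbf 1\|+\bar z\le1+2\sigma\},\qquad h(s):=P(\zeta\in K,\ \bar\zeta\le s).$$
The set $K$ is convex. As $\sqrt{1+\sigma^2}<1+2\sigma$, the law of large numbers gives $h(1/4)\to1$ for $n\to\infty$.

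Write $\zeta=\epsilon+\sigma\eta$ with independent signs $\epsilon_i$ and a standard normal vector $\eta$. Conditioning on $\epsilon=\mathbf 1$ shows that $h(5/4)-h(3/4)\ge2^{-n-1}$ for large $n$. On the other hand, $z\in K$ and $\bar z\in[1/4,3/4]$ imply
$$\|z\|^2\le\bar z^2+(1.04-\bar z)^2<0.83^2.$$
For $z=\zeta$, this forces $\|\eta\|\ge8$. Markov's inequality for $e^{|\eta|^2/4}$ then gives $h(3/4)-h(1/4)\le2^{n/2}e^{-16n}$. Thus, for large $n$,
$$p:=h(1/4)h(5/4)>\max\{p_0,\ h(3/4)^2\}.$$
This remains true if $K$ is replaced by a polytope which approximates it well enough in probability. For two independent copies of the resulting linear system, the probability is $h(s)h(s')$. The pairs $(s,s')=(1/4,5/4)$ and $(5/4,1/4)$ are feasible at level $p$, whereas their midpoint is not. ∎

## 3 The general case

This section contains the proof of Theorem 2. First, we show that the limits can be tightened by a growing margin at little cost.

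**Lemma 1.** *Assume (H1). For $D\ge1$ and $\varepsilon>0$ there are $T,\rho$, depending only on $f,\Lambda,D,\varepsilon$, such that $F(b)-F(b')\le\varepsilon$ for $b'_j:=b_j-Dt_j^{1/4}$, provided that $b_j\ge\rho$ whenever $t_j\le T$.*

*Proof.* Let $T=2^{n_0}\ge\max\{\Lambda,2\}$. The rows of age at most $T$ form one group. For each $n\ge n_0$, the rows with $2^n<t_j\le2^{n+1}$ form two groups, according to the sign in Definition 1. For a group, let $E\supseteq E'$ be the polyhedra defined by its rows with right-hand sides $b$ and $b'$. Then $F(b)-F(b')$ is at most the sum of $P(\zeta\in E)-P(\zeta\in E')$ over all groups.

Since $f$ is bounded away from zero on some interval, it is a mixture which gives a weight $\alpha>0$ to a $C^1$ density $f_1$ with finite Fisher information $J=\int f_1'^2/f_1$. For a group with index $n$, condition on the set $I$ of those $i\le2^{n-1}$ for which $\zeta_i$ is drawn from $f_1$. If $I\neq\emptyset$, put
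$$v:=\pm\Lambda D2^{(n+1)/4}|I|^{-1}\mathbf 1_I,$$
with the sign of the group. Then $\zeta+v\in E$ implies $\zeta\in E'$. By the Cauchy–Schwarz inequality, the derivative of $f_1^{\otimes I}$ in direction $v$ has $L^1$ norm at most $\sqrt J|v|$. So the shift by $v$ changes conditional probabilities by at most $\sqrt J|v|$.

The mean of $(1+|I|)^{-1}$ is at most $(\alpha2^{n-1})^{-1}$. Hence the group contributes at most $C(f,\Lambda)D2^{-n/4}$, and these contributions sum to less than $\varepsilon/2$ for large $n_0$. The first group contributes at most $P(\sum_{i\le T}|\zeta_i|>\rho-DT^{1/4})$, which is less than $\varepsilon/2$ for large $\rho$. ∎

From here up to and including Lemma 5, let $f=e^{-V}$ be any density as in (H1), not necessarily centred, for which $V_0,\psi$ are finite and smooth and $V_0''$ is bounded. The letters $c,C$ denote positive constants **depending only on $\kappa$**. In particular, they do not depend on the bound for $V_0''$. For vectors we write $V(z):=\sum V(z_i)$, and for vector fields
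$$\operatorname{div}_VY:=\operatorname{div}Y-\langle\nabla V,Y\rangle.$$

We shall use the following observation. Let $\varrho$ be a density within a constant factor of $e^{-Q}$, where $Q(s)-\kappa s^2/2$ is convex, and let $s_0$ minimize $Q$. Then
$$\varrho(u)\le C\varrho(s)\,e^{-\kappa((u-s_0)^2-(s-s_0)^2)/2}\quad\text{if }u\ge s\ge s_0\text{ or }u\le s\le s_0.\tag{3}$$
Averaging over $s$ within distance one of $s_0$ shows that $\int(u-s_0)^2\varrho(u)\,du\le C$.

The next lemma is a version of the local Cramér theorem of [5, 11]. We prove it because the dependence of the constants matters.

**Lemma 2.** *There is $k=k(\kappa)$ such that $W:=-\log f^{*k}$ satisfies $W''\ge c$.*

*Proof.* Given $y$ and $k$, choose $\lambda$ such that the density $f_\lambda\propto e^{\lambda s}f(s)$ has mean $y/k$. Its variance $\sigma^2$ is at most $C$. Up to a bounded constant factor, $f_\lambda$ is $e^{-\psi}$ times a log-concave density of comparable variance. A log-concave density of variance one is unimodal and has universally bounded supremum and third absolute central moment. Hence the standardized version $h$ of $f_\lambda$ satisfies
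$$\sup h+\int|h'|+\int|s|^3h\le C.$$
For its characteristic function, we get $|\hat h(u)|\le C/|u|$.

We also have $1-|\hat h(u)|\ge c\min\{u^2,1\}$. Indeed, $|\hat h(u)|=\int\cos(us-\alpha)h(s)\,ds$ for some $\alpha$. The interval $[-2,2]$ has mass at least $3/4$, and its subset on which $us-\alpha$ is within $\delta\min\{|u|,1\}$ of $2\pi\mathbb Z$ has mass at most $C\delta$.

Together, these bounds give $|\hat h(u)|^2\le(1+cu^2)^{-1}$, whence
$$|\hat h(u/\sqrt k)|^k\le(1+cu^2/4)^{-2}\qquad(k\ge4).$$
Moreover, $\hat h(u/\sqrt k)^k\to e^{-u^2/2}$, uniformly over all such $h$, by the moment bound. Fourier inversion shows that the density $h_k$ of the standardized sum converges to the normal density together with its first two derivatives, again uniformly in $h$. Choose $k$ such that $-(\log h_k)''(0)\ge1/2$ for all these $h$. As $f^{*k}(s)$ is proportional to $e^{-\lambda s}h_k((s-y)/(\sigma\sqrt k))$, we obtain $W''(y)\ge1/(2k\sigma^2)$. ∎

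We fix this $k$. Sums over $k$ periods are now log-concave, but the constraints also involve the individual summands. We therefore lift motions of a sum to motions of its summands, using a triangular construction of Knothe type.

**Lemma 3.** *There is a $C^1$ field $Z:\mathbb R^k\to\mathbb R^k$ with $|Z|\le C$, $\sum_iZ_i=1$ and $\operatorname{div}_VZ=-W'(z_1+\dots+z_k)$.*

*Proof.* Put $W_j:=-\log f^{*j}$. We construct such a field $Z^j$ for $W_j$ by induction on $j\le k$, and show at the same time that $W_j''\ge-C$. For $j=1$, take $Z^1=1$.

For $j>1$ and fixed $y$, take expectations with respect to
$$\varrho(s):=f(s)f^{*(j-1)}(y-s)/f^{*j}(y).$$
Convolution preserves log-concavity [12], so $\varrho$ satisfies (3). Put $A(s):=V'(s)$ and $B(s):=-W_{j-1}'(y-s)$. Then
$$A+B=-\varrho'/\varrho,\qquad EA=-EB=W_j'(y),\qquad W_j''(y)=\operatorname{Cov}(A,B).$$
By induction, $A(s)+Cs$ and $B(s)+Cs$ are nondecreasing. Their covariance is therefore nonnegative, and it equals $W_j''(y)+C+C^2\operatorname{Var}s$. This gives the lower bound on $W_j''$.

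Define $\mathcal Th(s):=\varrho(s)^{-1}\int_s^\infty(h-Eh)\varrho$. Then $\mathcal TA+\mathcal TB=1$, and $\mathcal Th\ge0$ for nondecreasing $h$. Furthermore, $\mathcal T(\mathrm{id})\le C$ by (3), where for $s<s_0$ one rewrites the integral over $(-\infty,s]$. Thus $\mathcal TA,\mathcal TB\ge-C$, and $\alpha(s,y):=\mathcal TB(s)$ satisfies $|\alpha|\le C$. Put
$$Z^j:=((1-\alpha)Z^{j-1},\ \alpha),$$
with $\alpha$ evaluated at $s=z_j$, $y=z_1+\dots+z_j$. In the divergence, the terms $\partial_y\alpha$ cancel, leaving
$$\operatorname{div}_VZ^j=(1-\alpha)B+\partial_s\alpha-\alpha A=B+\partial_s(\alpha\varrho)/\varrho=EB=-W_j'(y).\qquad∎$$

For large summands, the lifted motion has to be replaced by a motion along straight lines.

**Lemma 4.** *For each $r\ge1$ there is a locally Lipschitz mapping $Y:\mathbb R^k\times\mathbb R\to\mathbb R^k$, affine in its second argument $S$, such that, with $y:=\sum z_i$:*

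1. $\sum_iY_i(z,S)=y-S$;
2. $|Y(z,S)-z|\le Cr$ *if* $|S|\le\sqrt k\,r$;
3. $\operatorname{div}_VY+c|Y|^2\le1-W(y)+W(S)+Cr^{-8}$ *if* $|S|\le\sqrt k\,r$ *and* $z\ne0$.

*Here the divergence is taken in $z$ for fixed $S$.*

*Proof.* With a constant $H\ge1$ to be chosen, put
$$s:=\tfrac Sk\mathbf 1,\qquad\theta:=y-S,\qquad\chi:=(1+e^{2Hr-|z|})^{-1},\qquad\tau:=1-\chi,$$
$$Y:=\tau\theta Z(z)+\chi(z-s).$$
Assertion 1. is clear. Assertion 2. follows from $|s|\le r$, $|\theta|\le\sqrt k|z-s|$ and $\tau|z|\le2Hr$. Since $|\nabla\chi|\le\chi$, Lemma 3 gives
$$\operatorname{div}_VY\le1-\tau\theta W'(y)-\chi\langle z-s,\nabla V(z)\rangle+C\chi(r+|z|).\tag{4}$$
By Lemma 2 and (H1),
$$\begin{aligned}\tau\theta W'(y)&\ge W(y)-W(S+\chi\theta)+c\tau^2\theta^2,\\ \langle z-s,\nabla V(z)\rangle&\ge V(z)-V(s)+\tfrac\kappa2|z-s|^2-C(r+|z|).\end{aligned}\tag{5}$$

We next compare $W(S+\chi\theta)$ with $W(S)$. Let $\lambda\in(0,1)$. The mapping $u\mapsto\lambda z+(1-\lambda)u$ takes the hyperplane $\sum u_i=S$ onto the hyperplane with sum $S+\lambda\theta$, with Jacobian $(1-\lambda)^{k-1}$. On the first hyperplane, $V(u)\ge V(s)-C$ by Jensen's inequality for $V_0$. Consequently,
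$$V(\lambda z+(1-\lambda)u)\le V(u)+\lambda(V(z)-V(s))+C.$$
Integrating $e^{-V}$ over the two hyperplanes yields
$$W(S+\lambda\theta)-W(S)\le\lambda(V(z)-V(s))+C-k\log(1-\lambda).$$
If $\chi\ge1/2$, take $\lambda=\chi$ and use $-\log\tau\le1+|z|$. If $\chi<1/2$, take $\lambda=1/2$ and use the convexity of $W$. In both cases,
$$W(S+\chi\theta)-W(S)\le\chi\big(V(z)-V(s)+C(1+|z|)\big).\tag{6}$$

We have $|Y|^2\le C\tau^2\theta^2+2\chi|z-s|^2$. Combining this with (4)–(6), we obtain
$$\operatorname{div}_VY+c|Y|^2\le1-W(y)+W(S)+\chi(C_1r^2-c_1|z|^2),$$
with constants independent of $H$. Choose $H^2=\max\{1,C_1/c_1\}$. The last term is nonpositive for $|z|\ge Hr$. Otherwise, it is at most $C_1r^2e^{-r}\le Cr^{-8}$. ∎

After adding variables with zero coefficients, we may assume that $m=Nk$. We split $z\in\mathbb R^m$ into consecutive blocks $z^1,\dots,z^N\in\mathbb R^k$ and denote by $\mu$ the measure with density $e^{-V(z)}$.

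The constraints will be approximated by penalties. Let $\vartheta$ be smooth and convex, with $\vartheta',\vartheta''$ bounded, and vanishing exactly on $(-\infty,0]$. Put
$$U(z):=\sum_j\vartheta(\langle a^j,z\rangle-b_j),\qquad\Theta(z):=\sum_j\vartheta'(\langle a^j,z\rangle-b_j),$$
and let $\pi$ be the probability measure proportional to $e^{-U}\mu$. Note that $|\partial_iU|\le\Theta$. Finally, for $r\ge1$ and $r_n:=rn^{1/4}$, we introduce the compact convex set
$$K_0:=\{z\mid\langle a^j,z\rangle\le b_j-Dt_j^{1/4}\ \ \forall j,\quad|z^n|\le r_n\ \ \forall n\}.$$

**Proposition 2.** *There is $C_0=C_0(\kappa)$ such that, if $D\ge C_0r$ and $\mu(K_0)>0$, then for all $w\in C_c^\infty(\mathbb R^m)$*
$$(D-C_0r)\int\Theta w^2d\pi\le(C-\log\mu(K_0))\int w^2d\pi+C\int|\nabla w|^2d\pi.$$

*Proof.* We may assume that $\nu:=w^2\pi$ is a probability measure. Let $y\in\mathbb R^N$ be the vector of block sums of $z$, and let $\bar\mu,\bar\nu,\bar K$ be the images of $\mu,\nu,K_0$ under $z\mapsto y$. Then $\bar\mu$ has density $e^{-W(y)}$, where $W(y):=\sum W(y_n)$, and $\bar\mu(\bar K)\ge\mu(K_0)$.

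Consider any smooth mapping $S:\mathbb R^N\to\bar K$. Define a field $Y$ on $\mathbb R^m$ whose $n$th block is the mapping of Lemma 4, with parameter $r_n$, evaluated at $(z^n,S_n(y))$. By assertion 1. of that lemma, the dependence of $S$ on $y$ adds exactly $-\operatorname{div}S$ to the divergence. As $\sum r_n^{-8}\le2$, assertion 3. gives, almost everywhere,
$$\operatorname{div}_VY+c|Y|^2\le N-\operatorname{div}S(y)-W(y)+W(S(y))+C.\tag{7}$$

Next we show that $Y$ points outward wherever a constraint is violated. Given $z$, choose $z'\in K_0$ with block sums $S(y)$, and put $e:=Y(z)-(z-z')$. All block sums of $e$ vanish, and $|e^n|\le Cr_n$. Hence $|e_1+\dots+e_i|\le C_0ri^{1/4}$ for all $i$. Summation by parts and $\|a^j\|_v=1$ give
$$|\langle a^j,e\rangle|\le C_0rt_j^{1/4}.$$
Thus $\langle a^j,z\rangle\ge b_j$ implies $\langle a^j,Y(z)\rangle\ge D-C_0r$. It follows that $\langle\nabla U,Y\rangle\ge(D-C_0r)\Theta$. Integrating by parts and using (7), we get
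$$\begin{aligned}(D-C_0r)\int\Theta\,d\nu&\le\int\operatorname{div}_VY\,d\nu+2\int w\langle Y,\nabla w\rangle\,d\pi\\&\le\int\big(N-\operatorname{div}S-W+W\circ S\big)\,d\bar\nu+C+C\int|\nabla w|^2d\pi.\end{aligned}\tag{8}$$

It remains to choose $S$. We use the theorems of Brenier and McCann ([14], Theorems 2.12 and 4.8). Between two compactly supported probability densities there is a transport map $\nabla\phi$ with $\phi$ convex, and the change of variables formula holds almost everywhere with the Alexandrov Hessian $\nabla^2\phi$. We transport $\bar\nu$ to $\bar\mu(\cdot\mid\bar K)$. As $\bar K$ is compact and convex, $\phi$ can be taken finite on $\mathbb R^N$ with all subgradients in $\bar K$. With $h:=d\bar\nu/d\bar\mu$, the formula reads
$$he^{-W}=\bar\mu(\bar K)^{-1}e^{-W\circ\nabla\phi}\det\nabla^2\phi\qquad\bar\nu\text{-a.e.}$$
Since $\log\det\nabla^2\phi\le\operatorname{tr}\nabla^2\phi-N$ and $\int\log h\,d\bar\nu\ge0$, it implies
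$$\int\big(N-\operatorname{tr}\nabla^2\phi-W+W\circ\nabla\phi\big)\,d\bar\nu\le-\log\bar\mu(\bar K).$$

Let $S$ run through mollifications of $\nabla\phi$. They take values in $\bar K$ and converge to $\nabla\phi$ almost everywhere. Their divergences are nonnegative, with lower limit at least $\operatorname{tr}\nabla^2\phi$ almost everywhere. The assertion follows from (8) by Fatou's lemma and dominated convergence. ∎

The following inequality takes the place of the condition $V''\ge0$.

**Lemma 5.** *There is $c_0=c_0(\kappa)>0$ with the following property. For all $\varepsilon>0$ and $r\ge1$ there is $D=D(\kappa,\varepsilon,r)\ge1$ such that $\mu(K_0)\ge\varepsilon$ implies*
$$Q_i(w):=\int\big(|\nabla w|^2+V''(z_i)w^2\big)\,d\pi\ge c_0\int w^2d\pi\qquad\forall i\ \ \forall w\in C_c^\infty(\mathbb R^m).$$

*Proof.* We first construct a Lipschitz function $h$ on $\mathbb R$ with
$$|h-V'|\le C,\qquad h'+h(V'-h)\ge c\quad\text{a.e.}$$
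Put $H:=1+1/\kappa$ and let $s_0$ minimize $V_0$. The interval $[s_-,s_+]:=\{|V_0'|\le H\}$ lies within distance $H/\kappa$ of $s_0$. On this interval, take
$$h(s):=\sinh(4H(s-s_0))/\sinh(4H^2/\kappa).$$
Then $|h|\le1$, $h'\ge c$ and $|h(V'-h)|\le2H|h|\le h'/2$. For $s\ge s_+$, take $h(s):=h(s_+)+V_0'(s)-H$. There, $h\ge0$, $0\le V'-h\le C$ and $h'\ge\kappa$. The definition for $s\le s_-$ is symmetric.

Now put $\beta:=(h-V')(z_i)$. Expanding $\int(\partial_iw+\beta w)^2d\pi\ge0$ and integrating by parts gives
$$Q_i(w)\ge\int\big(V''+\beta'-\beta V'-\beta^2-\beta\,\partial_iU\big)w^2d\pi\ge\int(c_2-C_2\Theta)w^2d\pi.$$
Normalize $\int w^2d\pi=1$. Since $V''\ge-1/\kappa$, we have $\int|\nabla w|^2d\pi\le Q_i(w)+1/\kappa$. For any $\delta>0$ and sufficiently large $D$, Proposition 2 therefore yields
$$Q_i(w)\ge c_2-\delta\,(1+1/\kappa+Q_i(w)).$$
A small $\delta$ gives the assertion with $c_0=c_2/2$. ∎

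*Proof.* (Theorem 2) We return to the given density $f$. Choose $r\ge1$ such that $\sum_{n\ge1}P(|\zeta^n|>rn^{1/4})\le q/8$, which is possible by finiteness of eighth moments. Take $D$ from Lemma 5 and then $T,\rho$ from Lemma 1, both with $\varepsilon=q/8$.

Consider first a segment $b^s$, $s\in[0,1]$, such that
$$F(b^s)\ge q/2,\qquad b^s_j\ge\rho\ \text{ whenever }t_j\le T\qquad\forall s\in[0,1].\tag{9}$$
For every $s$, the associated set $K_0$ has probability at least $q/4$.

We approximate $f$ in $L^1$ by densities of the smooth type considered above, with the same $\kappa$. To do so, replace $V_0(u)-\kappa u^2/2$ by mollified Moreau envelopes, mollify $\psi$ and normalize. As $m$ is fixed, all sufficiently good approximations satisfy $\mu(K_0)\ge q/8$ for every $s$. So Lemma 5 applies along the whole segment.

For such an approximation, let $U$ and $\pi$ correspond to $b^s$, and put $\Gamma(s):=-\log\int e^{-U}d\mu$. With dots denoting derivatives in $s$, and expectations taken under $\pi$,
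$$\Gamma''=E\ddot U-\operatorname{Var}\dot U,\qquad\tfrac d{ds}EG=-\operatorname{Cov}(G,\dot U).$$
Let $\mathcal Lu:=\Delta u-\langle\nabla(V+U),\nabla u\rangle$ for $u\in C_c^\infty$. Integration by parts gives Bochner's formula
$$E(\mathcal Lu)^2=\sum_iQ_i(\partial_iu)+E\langle\nabla^2U\,\nabla u,\nabla u\rangle.$$
Since $U$ is jointly convex in $(z,s)$, we have $\ddot U-2\langle\nabla\dot U,\nabla u\rangle+\langle\nabla^2U\,\nabla u,\nabla u\rangle\ge0$. Together with Lemma 5 and $|\nabla G|\le1$, this yields
$$E\ddot U+2E[(\dot U-E\dot U)\mathcal Lu]+E(\mathcal Lu)^2\ge c_0E|\nabla u|^2\ge c_0\,(E[G\,\mathcal Lu])^2.\tag{10}$$

The functions $\mathcal Lu$ are dense among the centred functions in $L^2(\pi)$. Indeed, a function $v$ orthogonal to all of them is smooth by elliptic regularity and satisfies $\mathcal Lv=0$. Then $E[\chi^2|\nabla v|^2]\le4E[v^2|\nabla\chi|^2]$ for all cutoff functions $\chi$, so $v$ is constant. Letting $\mathcal Lu\to E\dot U-\dot U$ in (10), we obtain $\Gamma''\ge c_0(\frac d{ds}EG)^2$. Therefore,
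$$\Gamma(0)+\Gamma(1)-2\Gamma(\tfrac12)=\int_0^1\min\{s,1-s\}\,\Gamma''(s)\,ds\ge\frac{c_0}2\big(EG|_{s=3/4}-EG|_{s=1/4}\big)^2.$$
Replace $\vartheta$ by $n\vartheta$ and let $n\to\infty$, so that $e^{-U}$ tends to the indicator function of $K(b^s)$. Then remove the approximation of $f$. This proves (2) for every segment satisfying (9). As (9) is inherited by subsegments and $F$ is continuous, $\log F$ is concave on such segments.

Finally, let $b^0,b^1\in\mathcal B$ and put $h(\lambda):=\min_sF(b^s+\lambda\mathbf 1)$ for $\lambda\ge0$. This function is continuous and tends to one as $\lambda\to\infty$. If $h(\lambda)\ge q/2$, the concavity just proved gives $h(\lambda)\ge q$. So $h$ takes no value in $[q/2,q)$, whence $h(0)\ge q$. Thus the segment $b^s$ lies in $\mathcal B$ and satisfies (9). ∎

## 4 Stability of solutions

Let $\nu_0$ be the distribution of $\xi$, and $H(x):=\{z\mid m_*\le m_0\mathbf 1+Lz-Lx\le m^*\}$. For an arbitrary probability measure $\nu$ on $\mathbb R^m$, let $\Psi(\nu)$ and $\varphi(\nu)$ be the solution set and the optimal value of (1) with $\Phi(x)$ replaced by $\nu(H(x))$. We measure perturbations by
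$$\alpha(\nu):=\sup_{x\in X}|\nu(H(x))-\nu_0(H(x))|,$$
which is bounded by the discrepancy distance of [6]. Hölder stability at rate $1/2$ was obtained in [7] for $r$-concave measures under a strong convexity assumption. Inequality (2) replaces both hypotheses.

**Theorem 3.** *Assume (H1), (H2), $f>0$ on $\mathbb R$ and $p\in(p^*,1)$. Suppose further that*

1. *$X$ is compact and convex, $g:\mathbb R^m\to\mathbb R$ is convex, and each period has a finite limit;*
2. *$\Phi(x^*)>p$ for some $x^*\in X$;*
3. *$\min_Xg<\varphi(\nu_0)$.*

*Then (1) has a unique solution $\bar x$, and there are $C,\delta>0$ such that $\alpha(\nu)\le\delta$ implies $\Psi(\nu)\ne\emptyset$ and*
$$|\varphi(\nu)-\varphi(\nu_0)|\le C\alpha(\nu),\qquad\sup_{x\in\Psi(\nu)}|x-\bar x|\le C\sqrt{\alpha(\nu)}.$$
*Unlike $p^*$, the constants $C,\delta$ may depend on all data of (1).*

*Proof.* The set $X_0:=X\cap M(p^*)$ is compact and convex. Write $\pi_x:=\pi_{b(x)}$. We claim that, for some $c>0$,
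$$\sup_G|\pi_x(G)-\pi_{x'}(G)|\ge c|x-x'|\qquad\forall x,x'\in X_0,\tag{11}$$
with $G$ as in Theorem 2. Otherwise, there are $x_n\to x$ and $x_n'\to x'$ along which the left-hand side is $o(|x_n-x_n'|)$, and such that $(x_n-x_n')/|x_n-x_n'|\to v$.

In the coordinates $L\xi$, the measure $\pi_x$ is obtained by conditioning a positive continuous density on a rectangle $Lx+Q$. Here $Q$ is fixed, has nonempty interior and contains no line. The limit relation $\pi_x=\pi_{x'}$ therefore forces $x=x'$.

For $G\in C_c^\infty$, the function $I(x):=\Phi(x)\pi_x(G)$ is continuously differentiable, with derivatives given by integrals over the facets of the rectangle. Take a small bump function at a relative interior point of a facet belonging to a period $t$ with $(Lv)_t\ne0$. Subtracting a multiple of a bump function in the interior and rescaling, we obtain an admissible $G$ with $I(x)=0$ and $I'(x)v\ne0$. As $\Phi$ is Lipschitz continuous, the difference quotients of $I/\Phi$ along our sequences tend to $I'(x)v/\Phi(x)\neq0$. This contradiction proves (11).

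Put $h:=\log p-\log\Phi$. From (2) and (11),
$$h(x)+h(x')-2h\big(\tfrac{x+x'}2\big)\ge c|x-x'|^2\qquad\forall x,x'\in X_0.$$
Let $\bar x$ solve (1). By 2., there is a multiplier $\lambda\ge0$ such that $\bar x$ minimizes $g+\lambda h$ on $X_0$ and $\lambda h(\bar x)=0$. Since $X_0$ is a neighbourhood of $\bar x$ in $X$, assumption 3. forces $\lambda>0$. Comparison with midpoints now gives
$$g(x)+\lambda h(x)\ge g(\bar x)+\lambda c|x-\bar x|^2\qquad\forall x\in X_0.\tag{12}$$
In particular, $\bar x$ is unique.

Let $\alpha=\alpha(\nu)$ be small. For a suitable constant $C'$, convexity of $h$ shows that $\Phi\ge p+\alpha$ at the point $\bar x+C'\alpha(x^*-\bar x)$. This point is feasible for $\nu$, so $\varphi(\nu)\le g(\bar x)+C\alpha$. The set $\Psi(\nu)$ is nonempty because $\nu(H(\cdot))$ is upper semicontinuous. Each $x\in\Psi(\nu)$ satisfies $\Phi(x)\ge p-\alpha$, hence $x\in X_0$ and $h(x)\le C\alpha$. Both estimates now follow from (12). ∎

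## 5 Fixed inflow profiles with stochastic amplitudes

The level in Corollary 1 does not depend on the number of rows. This allows us to impose the limits at every instant. Let $v\in L^\infty(\mathbb R)$ be nonnegative, with $\int v>0$ and $v=0$ outside $[0,d]$. We consider the inflow rate
$$\xi(t)=\bar\xi(t)+\sum_{i=1}^m\zeta_i\,v(t-i+1)\qquad(t\in[0,m]),$$
where $\bar\xi\in L^\infty([0,m])$ is deterministic. It describes batches of random size which start at integer times and may overlap.

**Corollary 2.** *Assume (H1) and $f>0$ on $\mathbb R$. There is $p^*<1$, depending only on $f$ and $d$, such that*
$$\Big\{x\in L^\infty([0,m])\ \Big|\ P\Big(m_*(t)\le m_0+\int_0^t(\xi-x)\,d\tau\le m^*(t)\ \ \forall t\in[0,m]\Big)\ge p\Big\}$$
*is convex for all $p\ge p^*$, all $m$ and all limits $m_*(\cdot),m^*(\cdot)$.*

*Proof.* The coefficient of $\zeta_i$ at time $t$ is $a_i(t)=\int_{-\infty}^{t-i+1}v$. It is nonincreasing in $i$ and vanishes for $i>\lceil t\rceil$. If $\lceil t\rceil>2d$, it equals $\int v$ for all $i\le\lceil t\rceil/2$. So every nonzero $a(t)$ is a multiple of a storage row with $\Lambda=\max\{1,2d\}$. Times with $a(t)=0$ impose only deterministic linear inequalities on $x$.

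By Corollary 1, the feasible set is convex if the limits are imposed at finitely many times. An intersection of closed sets in $\mathbb R^m$ equals the intersection of countably many of them. Hence, for each $x$, the probability in the statement is the infimum of the probabilities for finite sets of times. The set in question is therefore an intersection of convex sets. ∎
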